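# A Limit Theorem for Subsampling in Softmax Regression without Moment or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao and Wang (2019) proved that the weighted subsample estimator in softmax regression is asymptotically normal, under conditions on the covariate moments, the information matrix and the subsampling probabilities. We remove the moment and eigenvalue conditions by replacing the normal law with the law of the full data estimator under a Gaussian linear tilt of the log-likelihood. The number $q$ of parameters is fixed, and we require only that the full data estimator exist and that the scores span the parameter space. The approximation describes the leading-order error in a norm determined by the score covariance. It holds under two Lindeberg-type conditions on the probabilities. Moreover, on every such data set, reallocating a vanishing share of any given probabilities makes it hold with error at most $Cn^{-1/(2q+9)}$, where $n$ is the subsample size and $C$ depends only on $q$. This reallocation uses the full data likelihood. For two categories and $q\ge11$, no reallocation that keeps half of each L-optimal probability can guarantee an error of smaller order than $n^{-2/(q-2)}$. An explicit two-stage rule covers independent data from the model whose covariates have a finite mean.

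**Keywords** Convex M-estimation · Heavy tails · Massive data · Softmax regression · Subsampling

## 1 Introduction

When a data set is too large for repeated passes of an iterative algorithm, a model can be fitted to a weighted random subsample. Both the choice of subsampling probabilities and the assessment of the error rest on a limit theorem for the subsample estimator. Massive data can be heavy tailed, badly scaled or close to separable, so it matters how much of this theory survives without regularity conditions.

Wang et al (2018) proved asymptotic normality for logistic regression and minimized the asymptotic variance over the probabilities. Their approach has been carried to generalized linear models (Ai et al, 2021) and concave objective functions (Wang et al, 2022), and refined to second order (Wang and Xi, 2026). Dong et al (2026) treat rare features. For multinomial responses, Han et al (2020), Yao et al (2023) and Ye et al (2025) study Poisson subsampling. To our knowledge, the limit theorems in this line of work all use a quadratic expansion of the log-likelihood, with moment and nonsingularity conditions to justify it. In the coreset literature, Munteanu et al (2018) showed that no small subsample approximates the whole logistic likelihood on every data set.

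The work closest to ours is Yao and Wang (2019), whose Theorem 1 gives the normal limit for softmax regression. Without their conditions the limit need not be normal. We show that a nonlinear version of their theorem remains true: subsampling acts on the full data estimator like a Gaussian linear term added to the log-likelihood. Provided that the full data estimator exists and the scores span the parameter space, we prove this under two conditions on the probabilities. We then show that a small change of any given probabilities makes it true on every such data set, with an error bound depending only on the subsample size and the number of parameters.

Solutions of linearly tilted problems are familiar as limits in a fixed convex problem (King and Rockafellar, 1993; Knight, 1998), and our use of convexity follows Hjort and Pollard (1993). The new feature here is uniformity over data sets, for which no limiting objective function or rate of convergence is available. Our probabilities combine defensive mixing (Hesterberg, 1995), a well-conditioned basis (Dasgupta et al, 2009) and sampling by shares of the loss (Langberg and Schulman, 2010). Locating a convex minimum from a few function values is an idea from derivative-free optimization (Agarwal et al, 2013).

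Section 2 gives the setup and the main results, Section 3 applies them to heavy-tailed covariates, and Section 4 concludes. All proofs are in the appendix.

## 2 Model setup and optimal subsampling

For a response $y\in\{0,\dots,K\}$ and a covariate $x\in\mathbb R^d$, the softmax model is

$$
\mathbb P(y=k\mid x)=p_k(x,\beta)=\frac{e^{x^T\beta_k}}{\sum_{l=0}^Ke^{x^T\beta_l}},\qquad \beta_0=0. \tag{1}
$$

The parameter $\beta=(\beta_1^T,\dots,\beta_K^T)^T$ has dimension $q=Kd$. Throughout, $C$ and $c$ are positive constants that depend only on $q$ and may change from line to line.

The full data $(x_i,y_i)$, $i\le N$, are fixed and need not follow (1). Observations with $x_i=0$ do not affect the fit and are discarded. Put $\ell_i(\beta)=\log p_{y_i}(x_i,\beta)$ and $\ell_f=N^{-1}\sum_i\ell_i$. The gradient of $\ell_i$ is $s_i(\beta)\otimes x_i$, where $s_i(\beta)$ has entries $I(y_i=k)-p_k(x_i,\beta)$ for $1\le k\le K$. Let $g_i$ and $-H_i$ be the gradient and Hessian of $\ell_i$ at a maximizer $\hat\beta_{\rm full}$ of $\ell_f$.

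We call the data *nondegenerate* if $\hat\beta_{\rm full}$ exists and $g_1,\dots,g_N$ span $\mathbb R^q$. We assume this throughout. It implies that $\ell_f$ is strictly concave, and without it (4) below is undefined.

Draw $n$ observations with replacement, using positive probabilities $\pi_1,\dots,\pi_N$, and mark sampled quantities with a star. The estimator $\hat\beta_{\rm sub}$ is any maximizer over $\mathbb R^q$ of

$$
\ell_s^*(\beta)=\frac1n\sum_{j=1}^n\frac{\ell_j^*(\beta)}{N\pi_j^*}. \tag{2}
$$

Define

$$
M_N=\frac1N\sum_iH_i,\qquad V_{Nc}=\frac1{N^2}\sum_i\frac{g_ig_i^T}{\pi_i},\qquad V_N=M_N^{-1}V_{Nc}M_N^{-1}. \tag{3}
$$

Yao and Wang (2019) showed that

$$
\sqrt n\,V_N^{-1/2}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\to \mathbb N(0,I) \tag{4}
$$

in distribution. They assume a compact parameter set, a positive definite limit for $M_N$, and boundedness of

$$
\frac1N\sum_i\|x_i\|^3,\qquad \frac1{N^2}\sum_i\frac{\|x_i\|^k}{\pi_i}\ \ (k=2,4),\qquad \frac1{N^{2+\delta}}\sum_i\frac{\|x_i\|^{2+\delta}}{\pi_i^{1+\delta}} \tag{5}
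$$

for some $\delta>0$. They also showed that $\pi_i^{\rm optA}\propto\|M_N^{-1}g_i\|$ minimizes ${\rm tr}(V_N)$ and that $\pi_i^{\rm optL}\propto\|g_i\|$ minimizes ${\rm tr}(V_{Nc})$.

We compare $\hat\beta_{\rm sub}$ with the *tilted estimator*

$$
\hat\beta_{\rm tilt}=\arg\max_\beta\big\{\ell_f(\beta)+n^{-1/2}Z^TV_{Nc}^{1/2}\beta\big\},\qquad Z\sim\mathbb N(0,I). \tag{6}
$$

If $\ell_f$ were quadratic, $\hat\beta_{\rm tilt}-\hat\beta_{\rm full}$ would have exactly the law $\mathbb N(0,V_N/n)$. An estimator that does not exist is set equal to $\infty$.

Since the size of the error is not known in advance, we compare the two laws at all scales at once. Let $\mathcal H$ be the class of 1-Lipschitz functions that vanish outside the unit ball, with $h(\infty)=0$, and put

$$
\varrho_n=\sup_{t>0}\sup_{h\in\mathcal H}\left|\mathbb E\,h\!\left(\frac{V_{Nc}^{1/2}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})}t\right)-\mathbb E\,h\!\left(\frac{V_{Nc}^{1/2}(\hat\beta_{\rm tilt}-\hat\beta_{\rm full})}t\right)\right|. \tag{7}
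$$

*Remark 1* Every compactly supported Lipschitz function is a rescaled member of $\mathcal H$. So if $\varrho_n\to0$ and either error in (7) has a limit law under some normalization $t_n$, the other has the same limit law. Taking $h(v)=(1-\|v\|)_+$ and $t\to\infty$ shows that the probabilities of existence of the two estimators differ by at most $\varrho_n$. The distance does not resolve components of the error that are of smaller order in the norm $\|V_{Nc}^{1/2}\cdot\|$.

In asymptotic statements $n\to\infty$, and $N$, the data and the probabilities may change with $n$ in any way. Write

$$
D_i(u)=\ell_i(\hat\beta_{\rm full})+g_i^Tu-\ell_i(\hat\beta_{\rm full}+u)\ge0,\qquad D(u)=\frac1N\sum_iD_i(u),
$$

$$
\xi_i=\frac{V_{Nc}^{-1/2}g_i}{N\pi_i},\qquad w_i(u)=\frac{D_i(u)}{D(u)+n^{-1/2}\|V_{Nc}^{1/2}u\|}.
$$

**Assumption A** *For every $\varepsilon>0$, $\sum_i\pi_i\|\xi_i\|^2I(\|\xi_i\|>\varepsilon\sqrt n)\to0$.*

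**Assumption B** *For every $\varepsilon>0$, $\sup_{u\ne0}N^{-1}\sum_iw_i(u)I\{w_i(u)>\varepsilon nN\pi_i\}\to0$.*

Assumption A is Lindeberg's condition for the weighted score. Assumption B prevents a noticeable part of the loss from being carried by observations that are sampled too rarely.

**Theorem 1** *Let the data be nondegenerate.*

*(a) Under Assumptions A and B, $\varrho_n\to0$, and both estimators exist with probability tending to one.*

*(b) Let $\kappa=\max_i\|x_i\|/\{N\pi_i\lambda_{\min}(V_{Nc})^{1/2}\}$. Without Assumptions A and B, and for every $n\ge2$,*

$$
\varrho_n\le C\left(\kappa^2\log^3n/n\right)^{1/8}.
$$

*Remark 2* Suppose that $\lambda_{\min}(V_{Nc})$ is bounded away from zero, as the proof of (4) in Yao and Wang (2019) implicitly requires. Then the last quantity in (5), if bounded, implies both of our assumptions. For A this is Lyapunov's argument. For B, inequality (8) below gives $w_i(u)=O(\sqrt n\,\|x_i\|)$ uniformly in $u$, and bounding the indicator by $\{w_i/(\varepsilon nN\pi_i)\}^{1+\delta}$ gives the order $n^{-\delta/2}$. Their remaining conditions make $\hat\beta_{\rm tilt}$ asymptotically linear in $Z$, as the proof of Proposition 1 shows. Thus Theorem 1(a), with $t$ of order $n^{-1/2}$, contains (4).

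Our main result needs neither assumption nor any bound on $\kappa$.

**Theorem 2** *Let $\eta=n^{-1/(2q+9)}$. For every nondegenerate data set, every $n$ and all positive probabilities $\pi_i^0$, there are probabilities $\pi_i\ge(1-2\eta)\pi_i^0$ for which*

$$
\varrho_n\le C\,n^{-1/(2q+9)}
$$

*and both estimators exist with probability at least $1-C\eta$. The constant depends only on $q$.*

For $\eta<1/2$ we have $V_{Nc}(\pi)\preceq V_{Nc}(\pi^0)/(1-2\eta)$. Starting from $\pi^{\rm optA}$ or $\pi^{\rm optL}$ therefore attains the minimum of the corresponding trace up to a factor tending to one, uniformly over data sets. Like those probabilities, the ones in Theorem 2 depend on $\hat\beta_{\rm full}$. They also use the shape of $\ell_f$ around it.

The next theorem shows that the reallocation cannot be omitted, and that for two categories the exponent must be of order $1/q$.

**Theorem 3** *Let $K=1$ and $d\ge11$. For all large $n$ there is a nondegenerate data set on which*

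*(a) all probabilities with $\pi_i\ge\pi_i^{\rm optL}/2$ have $\varrho_n\ge c\,n^{-2/(d-2)}$;*

*(b) the probabilities $\pi_i^{\rm optL}$ themselves have $\varrho_n\ge c$.*

In the regular case the conditions in (5) can also be replaced by an exact one.

**Proposition 1** *Suppose that the eigenvalues of $M_N$ and $V_{Nc}$ are bounded away from zero and infinity, and that*

$$
\lim_{a\to\infty}\limsup_n\frac1N\sum_i\|x_i\|^2I(\|x_i\|>a)=0 .
$$

*Then (4) holds if and only if Assumption A holds.*

For $\pi^{\rm optA}$ and $\pi^{\rm optL}$ the $\xi_i$ are bounded in this setting, so Assumption A is automatic.

## 3 Examples

We illustrate the theory analytically, using a version of the two-stage procedure of Yao and Wang (2019) with a defensive term. Its probabilities take $O(NKd)$ time to compute.

**Algorithm 1** Fix $\alpha>0$.

1. Compute a pilot estimate $\tilde\beta$ from a first subsample.
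2. Draw $n$ observations with $\pi_i\propto\{\|s_i(\tilde\beta)\|+\alpha\}\|x_i\|$, and maximize (2) on this second subsample.

The following statements are conditional on the full data and the pilot. We write $g$ for the score of one observation at the true parameter.

**Corollary 1** *Let the data be independent and identically distributed from model (1), with $\mathbb E\|x\|<\infty$ and $x$ not confined to a proper subspace. Almost surely, for all large $N$, every pilot and every $n\ge2$, Algorithm 1 has $\varrho_n\le C'(\log^3n/n)^{1/8}$. Here $C'$ depends only on $\alpha$ and the law of the data. If the pilot is consistent, then $V_{Nc}$ converges in probability to a positive definite matrix $V_\alpha$ with*

$$
{\rm tr}(V_\alpha)\le(\mathbb E\|g\|)^2+\alpha\,\mathbb E\|g\|\,\mathbb E\|x\| .
$$

The term $(\mathbb E\|g\|)^2$ is the limit of the L-optimal trace. The corollary covers the $t_3$ covariates in Case 4 of the simulations of Yao and Wang (2019), whose third moment is infinite. It also covers covariates with infinite variance, for which both the rate and the limit law can change.

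**Corollary 2** *In Corollary 1, let the true parameter be zero and the pilot consistent. Let $x$ have a multivariate $t$ density with $\nu\in(1,2)$ degrees of freedom, asymptotic to $c_\nu\|x\|^{-\nu-d}$. Suppose that $a_n=n^{1/(2\nu-2)}=o(N^{1/\nu})$. Then, in conditional distribution in probability,*

$$
a_n(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\to\arg\max_v\{Z^TV_\alpha^{1/2}v-\Lambda(v)\},
$$

*where, with $v_0=0$,*

$$
\Lambda(v)=c_\nu\int\frac{J(x,v)}{\|x\|^{\nu+d}}\,dx,\qquad J(x,v)=\log\frac{\sum_{k=0}^Ke^{x^Tv_k}}{K+1}-\frac{\sum_{k=0}^Kx^Tv_k}{K+1}.
$$

The rate $a_n$ is faster than $\sqrt n$. Since $\Lambda$ is homogeneous of degree $\nu$, the norm of the limit is comparable to $\|Z\|^{1/(\nu-1)}$, so the limit is not normal. For $K=d=1$ it is a multiple of ${\rm sign}(Z)|Z|^{1/(\nu-1)}$.

## 4 Summary and future work

For a fixed number of parameters, a Gaussian tilt of the full data likelihood describes the leading-order subsampling error on every nondegenerate data set, after a vanishing change of the probabilities. The normal limit of Yao and Wang (2019) is the case in which the estimator responds linearly to the tilt.

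Three questions remain open. 1) The probabilities in Theorem 2 are not cheap to compute, and the inexpensive Algorithm 1 is justified only when $\kappa$ is controlled. 2) The exponents in Theorems 2 and 3 agree in order but not in the constant, and the lower bound is proved only for two categories. 3) Components of smaller order in the norm of (7), which may include coefficients of very rare categories, call for a finer approximation.

## Appendix: Proofs

Both $\|s_i(\beta)\|$ and $\|s_i(\beta)-s_i(\beta')\|$ are at most $\sqrt2$, so

$$
\|g_i\|\le\sqrt2\|x_i\|,\qquad 0\le D_i(u)\le\sqrt2\|x_i\|\,\|u\|. \tag{8}
$$

For any probabilities and any vector $a$, the Cauchy–Schwarz inequality gives

$$
a^TV_{Nc}a\ge\Big(\frac1N\sum_i|a^Tg_i|\Big)^2. \tag{9}
$$

We use Theorem 1.1 of Zhai (2018). If $Y_1,\dots,Y_n$ are independent copies of a centered vector in $\mathbb R^q$ with norm at most $b$, then $n^{-1/2}\sum_jY_j$ can be coupled with a centered normal vector $G$ of the same covariance so that

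$$
\Big(\mathbb E\big\|n^{-1/2}\textstyle\sum_jY_j-G\big\|^2\Big)^{1/2}\le5\sqrt q\,b\,(1+\log n)/\sqrt n. \tag{10}
$$

Let $B$ be the closed unit ball of $\mathbb R^q$.

**Lemma 1** *If $\sum_i\pi_i\|\xi_i\|^2I(\|\xi_i\|>a)\le1/2$, then $\hat\beta_{\rm tilt}$ exists with probability at least $1-16qa^2/n$.*

*Proof* Since $\ell_i\le0$ and $D_i\ge0$, we have $D_i(u)\ge(g_i^Tu)_++\ell_i(\hat\beta_{\rm full})$. The $g_i$ sum to zero, so

$$
D(V_{Nc}^{-1/2}v)\ge\frac12\sum_i\pi_i|\xi_i^Tv|+\ell_f(\hat\beta_{\rm full}).
$$

For a unit vector $v$,

$$
\sum_i\pi_i|\xi_i^Tv|\ge\frac1a\sum_i\pi_i(\xi_i^Tv)^2I(\|\xi_i\|\le a)\ge\frac1{2a}.
$$

Hence the objective in (6) tends to $-\infty$ at infinity whenever $\|Z\|<\sqrt n/(4a)$. Markov's inequality finishes the proof. ∎

The next lemma locates the minimum value of a convex function from a bounded number of evaluations, however steep or anisotropic the function is.

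**Lemma 2** *Let $G$ be continuous and convex on $B$, with minimum $G_*$, and let $\delta>0$. There is a set $\mathcal N\subset\{v\in B:G(v)\le G_*+\delta\}$ of at most $C$ points with the following property. Every convex $\hat G$ on $B$ with $|\hat G-G|\le\delta/8$ on $\mathcal N$ satisfies $|\inf_B\hat G-G_*|\le C\delta$.*

*Proof* Normalize so that $G_*=G(v_*)=0$ and $\delta=1$, and put $L_a=\{v\in B:G(v)\le a\}$. The set $L_{1/2}$ is a convex body, and convexity gives $L_1\subset2L_{1/2}-v_*$.

Take a simplex of largest volume in $L_{1/2}$. By maximality, every point of $L_{1/2}$ has barycentric coordinates in $[-1,1]$. Pass to affine coordinates, with Euclidean norm $|\cdot|$, in which the simplex is regular, is centered at the origin and has inradius one. Then $L_1\subset\{|v|\le r\}$ for some $r\le C$. Let $\mathcal N$ consist of $v_*$, the origin, the vertices of the simplex, and a $1/2$-net of the possibly empty set $\{v\in B:G(v)=1\}$, chosen within that set.

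For $\hat G$ as stated, $\inf\hat G\le1/8$, $\hat G(0)\ge-1/8$, and $\hat G\le5/8$ on $\{|v|\le1\}$. Writing the origin as a convex combination of $v$ and $-v/|v|$ gives $\hat G(v)\ge-1-|v|$ for all $v\in B$.

It remains to treat $v\in B$ with $|v|>2r$. Here $G(v)>1$, so $G(\lambda v)=1$ for some $\lambda\le1/2$. Choose a point $v'$ of the net with $|v'-\lambda v|\le1/2$. Then $v'=\lambda v+(1-\lambda)z$ with $|z|\le1$. If $\hat G(v)\le5/8$, convexity would give $\hat G(v')\le5/8$, whereas $\hat G(v')\ge7/8$. Therefore $\inf\hat G\ge-1-2r$. ∎

Now fix a positive definite matrix $V$, and use it in place of $V_{Nc}$ in (6). Put

$$
U=V^{1/2}(\hat\beta_{\rm tilt}-\hat\beta_{\rm full}),\qquad \hat U=V^{1/2}(\hat\beta_{\rm sub}-\hat\beta_{\rm full}),\qquad X=\sqrt n\,V^{-1/2}\nabla\ell_s^*(\hat\beta_{\rm full}).
$$

Let $\hat D(u)=n^{-1}\sum_jD_j^*(u)/(N\pi_j^*)$, and for $t>0$ define

$$
f_t(v)=\frac{\sqrt n}tD(tV^{-1/2}v),\qquad \hat f_t(v)=\frac{\sqrt n}t\hat D(tV^{-1/2}v).
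$$

Then $U/t$ maximizes $Z^Tv-f_t(v)$, and $\hat U/t$ maximizes $X^Tv-\hat f_t(v)$.

Let $v_t$ and $\hat v_t$ maximize these two functions over $B$. By concavity we can choose $\hat v_t=\hat U/t$ when $\|\hat U\|<t$, and $\|\hat v_t\|=1$ otherwise. The same relation holds between $v_t$ and $U$. Thus, for $h\in\mathcal H$,

$$
|h(\hat U/t)-h(U/t)|=|h(\hat v_t)-h(v_t)|\le\|\hat v_t-v_t\|. \tag{11}
$$

For $0<\eta\le1/2$, let $R=C\sqrt{\log(1/\eta)}$, with $C$ large enough that $\mathbb P(\|Z\|>R-1)\le\eta$.

**Lemma 3** *There is a set $\mathcal N_t\subset\{v\in B:f_t(v)\le R+1\}$ of at most $C(R/\eta^2)^q$ points, depending only on $f_t$ and $\eta$, such that for any probabilities and any coupling of the subsample with $Z$,*

$$
\mathbb E\|\hat v_t-v_t\|\le C\eta+2\mathbb P(\|X-Z\|>\eta)+2\mathbb P\Big(\max_{\mathcal N_t}|\hat f_t-f_t|>\eta^2/8\Big).
$$

*Proof* Put $F(s)=\max_{v\in B}\{s^Tv-f_t(v)\}$, and define $\hat F$ likewise from $\hat f_t$. Both are convex and 1-Lipschitz. Strict convexity of $f_t$ gives $\nabla F(Z)=v_t$, and $\hat v_t$ is a subgradient of $\hat F$ at $X$.

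For each $s$ in an $\eta^2$-net of $\{\|s\|\le R\}$, apply Lemma 2 to $G(v)=f_t(v)-s^Tv$ with $\delta=\eta^2$. Let $\mathcal N_t$ be the union of the resulting sets. Since $G_*\le G(0)=0$, its points satisfy $f_t\le R+1$. If $|\hat f_t-f_t|\le\eta^2/8$ on $\mathcal N_t$, then $|\hat F-F|\le C\eta^2$ on the net, and hence on $\{\|s\|\le R\}$.

Suppose in addition that $\|X-Z\|\le\eta$ and $\|Z\|\le R-1$. Define

$$
\Omega(z)=\sup_{\|a\|\le2\eta}\{F(z+a)-F(z)-a^T\nabla F(z)\}.
$$

For every unit vector $e$,

$$
\eta\,e^T\hat v_t\le\hat F(X+\eta e)-\hat F(X)\le F(X+\eta e)-F(X)+C\eta^2\le\eta\,e^Tv_t+\Omega(Z)+C\eta^2 .
$$

Hence $\|\hat v_t-v_t\|\le C\eta+\Omega(Z)/\eta$.

The expression defining $\Omega$ is nonnegative and convex in $a$. The ball of radius $2\eta$ lies in the convex hull of the points $\pm be_j$, where $b=2\eta\sqrt q$ and the $e_j$ are the coordinate vectors. Therefore

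$$
\Omega(z)\le\sum_{j=1}^q\{F(z+be_j)+F(z-be_j)-2F(z)\}.
$$

The function $a\mapsto\mathbb EF(Z+a)$ has $j$th second partial derivative $\mathbb E\{Z_j\,\partial_jF(Z+a)\}\le1$. It follows that $\mathbb E\Omega(Z)\le qb^2\le C\eta^2$. On the excluded events we use $\|\hat v_t-v_t\|\le2$. ∎

*Proof* (**Theorem 1**) Take $V=V_{Nc}$, so that $X=n^{-1/2}\sum_j\xi_j^*$.

(a) By Assumption A and the Lindeberg–Feller theorem, $X\to\mathbb N(0,I)$. We can therefore couple the subsample with $Z$ so that $X-Z\to0$ in probability.

For fixed $u$, the variables $w_j^*(u)/(N\pi_j^*)$ are nonnegative, independent and identically distributed, with mean at most one. Truncating them at $\varepsilon n$ gives

$$
\frac{\mathbb E|\hat D(u)-D(u)|}{D(u)+n^{-1/2}\|V^{1/2}u\|}\le\sqrt\varepsilon+\frac2N\sum_iw_i(u)I\{w_i(u)>\varepsilon nN\pi_i\}.
$$

By Assumption B the left side tends to zero uniformly in $u$. Equivalently,

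$$
\mathbb E|\hat f_t(v)-f_t(v)|\le o(1)\{f_t(v)+\|v\|\}
$$

uniformly in $t$ and $v$. For fixed $\eta$ the sets $\mathcal N_t$ have bounded size, so Lemma 3 and (11) give $\limsup\varrho_n\le C\eta$. Now let $\eta\to0$. Assumption A permits $a=o(\sqrt n)$ in Lemma 1, which with Remark 1 proves existence.

(b) By (8), $\|\xi_i\|\le\sqrt2\kappa$, and in particular $2\kappa^2\ge q$. Put $\eta=C_1(\kappa^2\log^3n/n)^{1/8}$ with $C_1$ large. We may assume $\eta\le1/2$, since $\varrho_n\le2$. Then $\eta\ge n^{-1/8}$, so $R\le C\sqrt{\log n}$ and $|\mathcal N_t|\le Cn^q$.

For $v\in\mathcal N_t$, (8) shows that $\hat f_t(v)$ is an average of $n$ independent variables in $[0,\sqrt{2n}\,\kappa]$ with mean at most $R+1$. Bernstein's inequality gives

$$
\mathbb P\{|\hat f_t(v)-f_t(v)|>\eta^2/8\}\le2\exp\{-c\sqrt n\,\eta^4/(\kappa R)\}\le2n^{-cC_1^4}.
$$

By (10) there is a coupling with $\mathbb P(\|X-Z\|>\eta)\le C\kappa^2\log^2n/(n\eta^2)\le C\eta$. Lemma 3, a union bound and (11) complete the proof. ∎

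*Proof* (**Theorem 2**) We may assume that $n$ exceeds a constant depending on $q$, because otherwise the claim is trivial with $\pi=\pi^0$.

*Step 1: bounding the scores.* The function $a\mapsto N^{-1}\sum_i|a^Tg_i|$ is a norm. By John's ellipsoid theorem there is an invertible matrix $A$ with

$$
\|a\|\le\frac1N\sum_i|a^TAg_i|\le\sqrt q\,\|a\|\quad\text{for all }a.
$$

Summing over coordinate vectors gives $N^{-1}\sum_i\|Ag_i\|\le q^{3/2}$. Put

$$
\pi_i^1=(1-\eta)\pi_i^0+\eta\frac{\|Ag_i\|}{\sum_j\|Ag_j\|},\qquad V=V_{Nc}(\pi^1).
$$

By (9), $AVA^T\succeq I$. Thus $\|V^{-1/2}g_i\|\le\|Ag_i\|$, and

$$
\|V^{-1/2}g_i\|/(N\pi_i^1)\le q^{3/2}/\eta. \tag{12}
$$

We use this $V$ to define $U$, $\hat U$, $X$ and $f_t$.

*Step 2: controlling the loss at finitely many scales.* Let $m=\lceil1/\eta\rceil$. Lemma 1 and (12) give $\mathbb P(U=\infty)\le C/(n\eta^2)<1/m$. Also $U\ne0$ almost surely. Hence the $k/m$ quantiles $t_k$ of $\|U\|$ are positive and finite for $1\le k<m$. Put

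$$
\mathcal T=\{t_k,2t_k:1\le k<m\},\qquad \mathcal U=\{tV^{-1/2}v:t\in\mathcal T,\ v\in\mathcal N_t,\ v\ne0\}.
$$

Then $|\mathcal U|\le CR^q\eta^{-2q-1}$. Our probabilities are

$$
\pi_i=(1-\eta^3)\pi_i^1+\frac{\eta^3}{|\mathcal U|}\sum_{u\in\mathcal U}\frac{D_i(u)}{ND(u)}\ \ge\ (1-2\eta)\pi_i^0 .
$$

For $u\in\mathcal U$, the ratio $\hat D(u)/D(u)$ is an average of $n$ independent variables in $[0,|\mathcal U|/\eta^3]$ with mean one. With $\theta=\eta^2/\{8(R+1)\}$, Chernoff's inequality gives

$$
\mathbb P\{|\hat D(u)/D(u)-1|>\theta\}\le2\exp\Big(-\frac{n\theta^2\eta^3}{3|\mathcal U|}\Big)\le2\exp\Big(-\frac c{\eta R^{q+2}}\Big),
$$

because $n\eta^{2q+8}=1/\eta$. By a union bound, the last probability in Lemma 3 is at most $C\eta$ for every $t\in\mathcal T$.

*Step 3: coupling the score.* Let $V'=V_{Nc}(\pi)$. Since $\pi_i\ge\pi_i^1/2$ and $\sum_i|\pi_i-\pi_i^1|\le2\eta^3$, (12) gives

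$$
\|V^{-1/2}V'V^{-1/2}-I\|\le\sum_i\frac{\|V^{-1/2}g_i\|^2}{N^2\pi_i\pi_i^1}|\pi_i-\pi_i^1|\le C\eta. \tag{13}
$$

Thus $\mathbb N(0,V')$ and $\mathbb N(0,V)$ are within $C\eta$ in total variation. Apply (10) to $X$, and then couple the resulting normal vector maximally with $Z$. This yields

$$
\mathbb P(\|X-Z\|>\eta)\le C\log^2n/(n\eta^4)+C\eta\le C\eta.
$$

Lemma 3 now gives

$$
\mathbb E\|\hat v_T-v_T\|\le C\eta\qquad(T\in\mathcal T). \tag{14}
$$

*Step 4: passing to all scales.* Fix $t>0$ and $h\in\mathcal H$, and put $\Delta=|h(\hat U/t)-h(U/t)|\le2$. With $t_0=0$ and $t_m=\infty$, choose $k$ such that $t_k\le t<t_{k+1}$. Outside an event of probability at most $1/m$, one of two cases occurs.

(i) $k\ge1$ and $\|U\|\le t_k$. Take $T=2t_k$. If $\|\hat U\|<T$, then $\Delta\le\|\hat U-U\|/t\le2\|\hat v_T-v_T\|$. Otherwise $\|\hat v_T-v_T\|\ge1/2$. Either way, $\Delta\le4\|\hat v_T-v_T\|$.

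(ii) $k\le m-2$ and $\|U\|\ge t_{k+1}$. Take $T=t_{k+1}$. Then $h(U/t)=0$ and $\|v_T\|=1$, so

$$
\Delta\le(1-\|\hat U\|/T)_+=1-\|\hat v_T\|\le\|\hat v_T-v_T\|.
$$

By (14), $\mathbb E\Delta\le C\eta$, uniformly in $t$ and $h$.

Finally we replace $V$ by $V'$. In the tilt (6), this changes the law of the estimator by at most $C\eta$ in total variation. In the normalization (7), it replaces $h$ by $h(V'^{1/2}V^{-1/2}\cdot)$. By (13), this function is 2-Lipschitz and vanishes outside the ball of radius two. It therefore equals $4\tilde h(\cdot/2)$ for some $\tilde h\in\mathcal H$. Hence $\varrho_n\le C\eta$. Existence follows from Step 2, the total variation bound and Remark 1. ∎

*Proof* (**Theorem 3**) The construction uses the classical fact that $n$ half-spaces cannot approximate a ball very closely.

Put $k=d-1$, write $\beta=(b,\gamma)\in\mathbb R\times\mathbb R^k$, and let $\beta^\circ=(1,0)$. Set $\theta=c_0n^{-1/(k-1)}$ and $\tau=\theta^2/20$, where $c_0$ is a small constant. Choose a finite set $\mathcal W$ of unit vectors with $\max_{\omega\in\mathcal W}\omega^T\gamma\ge(1-\tau/8)\|\gamma\|$ for all $\gamma$. The data consist of three groups:

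1. three observations with $x=(\log2,0)$ and responses $1,1,0$;
2. for each $j\le k$ and each response, $m$ observations with $x=(0,e_j/m)$;
3. for each $\omega\in\mathcal W$, one observation with $x=\lambda(1,-\omega)$ and response 1.

Given $n$, we take $m$ large and then $\lambda$ large.

The likelihood of the first two groups has its unique maximum at $\beta^\circ$. Near that point the contribution of the third group vanishes exponentially as $\lambda\to\infty$, and so $\hat\beta_{\rm full}\to\beta^\circ$. Consequently the data are nondegenerate, and $\pi_i^{\rm optL}$ is of order 1 in group 1, of order $1/m$ in group 2, and arbitrarily small in group 3. If $\pi\ge\pi^{\rm optL}/2$, then $\|g_i\|/\pi_i\le C$. Together with (9), this puts the eigenvalues of $N^2V_{Nc}$ in $[c,C]$. For $j=1,2$ define

$$
A_j=\{(b,\gamma):|b-1|\le j\tau/2,\ \|\gamma\|\le1+j\tau\}.
$$

*The tilted estimator.* It maximizes $N\ell_f(\beta)+\zeta^T\beta$, where $\|\zeta\|\le Cn^{-1/2}$ with probability at least $0.9$. Compare a boundary point of $A_1$ with $\beta^\circ$. The first two groups contribute no gain, and any gain from the third is negligible.

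If $|b-1|=\tau/2$, group 1 loses at least $c\tau^2$. This exceeds the gain from the tilt for large $n$, because $4/(k-1)<1/2$. If $\|\gamma\|=1+\tau$, some $\omega$ satisfies $\omega^T\gamma-b\ge\tau/4$, and its log-likelihood is at most $-\lambda\tau/4$. Concavity therefore gives $\mathbb P(\hat\beta_{\rm tilt}\in A_1)\ge0.9$.

*The subsample estimator.* For $\|\gamma\|\le2$, the contribution of group 2 to $N\ell_s^*$ equals

$$
\text{constant}+n^{-1/2}Y^T\gamma+O(1/m).
$$

Here $\sqrt n\,Y$ is the sum of $(2y^*-1)e_j/(2m\pi^*)$ over the draws from group 2, with $j$ the axis of the draw.

Condition on the draws from group 3. With probability tending to one, at least $n/4$ draws remain. Then $Y$ is a normalized sum of bounded, centered, independent and identically distributed vectors, and its covariance has eigenvalues in $[c,C]$. By (10), $Y$ is within $o_P(\theta)$ of a conditionally normal vector, whose direction has a bounded density on the sphere. The chance that this direction is within angle $2\theta$ of a sampled $\omega$ is at most $Cn\theta^{k-1}=Cc_0^{k-1}$.

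Thus, for small $c_0$ and with probability at least $0.9$, we have $\|Y\|\ge c$ and $Y$ makes an angle at least $\theta$ with every sampled $\omega$. Also, the total weight $n^{-1}\sum1/\pi^*$ of the draws from group 3 has mean $|\mathcal W|$. It is therefore at most $10|\mathcal W|$ with probability at least $0.9$.

On both events, take any $(b,\gamma)\in A_2$ and replace $\gamma$ by $\gamma'=(1+3\tau)Y/\|Y\|$. Every sampled $\omega$ satisfies

$$
b-\omega^T\gamma'\ge1-\tau-(1+3\tau)\cos\theta\ge\theta^2/3-4\tau\ge2\tau.
$$

The replacement increases $N\ell_s^*$ by at least

$$
c\tau n^{-1/2}-C/m-10|\mathcal W|e^{-2\lambda\tau}>0 .
$$

Hence $\mathbb P(\hat\beta_{\rm sub}\in A_2)\le0.2$. The choices of $m$ and $\lambda$ do not depend on $\pi$.

*Conclusion.* The function $\min\{\tau/2,{\rm dist}(\beta,A_2^c)\}$ equals $\tau/2$ on $A_1$ and vanishes off $A_2$. A constant multiple of it is a test function in (7), with $t=C/N$. Thus $\varrho_n\ge c\tau$, which proves (a).

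Under $\pi^{\rm optL}$, no observation of group 3 is drawn, with probability as close to one as we wish. The same argument then applies to the same data with $\tau=1/20$ in the definitions of $A_j$ and $\gamma'$. This proves (b). ∎

*Proof* (**Proposition 1**) Fix $v$. The second and third derivatives of $\ell_i$ with respect to the logits are bounded, so

$$
nD_i(v/\sqrt n)=\tfrac12v^TH_iv+O\{\|x_i\|^2\min(1,\|x_i\|/\sqrt n)\}.
$$

The full data average of the absolute remainder tends to zero. Its weighted subsample average has this as its expectation.

Put $r_i=1-p_{y_i}(x_i,\hat\beta_{\rm full})$. Then $\sum_kp_k(1-p_k)\le2r_i$ and $\|g_i\|\ge r_i\|x_i\|/\sqrt K$. Hence $\|H_i\|\le2\sqrt K\|x_i\|\,\|g_i\|$. In the weighted average of $v^TH_iv$, the terms with $\|x_i\|\le a$ therefore have variance $O\{a^2{\rm tr}(V_{Nc})/n\}$. The other terms have arbitrarily small expectation when $a$ is large.

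It follows that $nD(v/\sqrt n)$ and $n\hat D(v/\sqrt n)$ both equal $v^TM_Nv/2+o_P(1)$. A pointwise quadratic approximation of convex functions, with a stochastically bounded linear term, carries over to their minimizers (Hjort and Pollard, 1993, Basic Corollary). Applying this along subsequences on which $M_N$ converges, with $V=V_{Nc}$, gives

$$
\sqrt n(\hat\beta_{\rm tilt}-\hat\beta_{\rm full})=M_N^{-1}V_{Nc}^{1/2}Z+o_P(1),\qquad
\sqrt n(\hat\beta_{\rm sub}-\hat\beta_{\rm full})=M_N^{-1}V_{Nc}^{1/2}X+o_P(1).
$$

Thus (4) is equivalent to $X\to\mathbb N(0,I)$. Each summand of $X$ has covariance $I/n$. By the Lindeberg–Feller theorem and its converse, the latter applied to each coordinate, this convergence is equivalent to Assumption A. ∎

*Proof* (**Corollary 1**) The expected log-likelihood is finite and is uniquely maximized at the true parameter. Concavity and the strong law therefore give almost sure consistency of $\hat\beta_{\rm full}$. The uniform strong law, with envelope a multiple of $\|x\|$, gives

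$$
\min_{\|a\|=1}\frac1N\sum_i|a^Tg_i|\to\min_{\|a\|=1}\mathbb E|a^Tg|.
$$

The limit is positive, because given $x$ the variable $a^Tg$ has positive variance unless $x^Ta_k=0$ for every $k$. By (9), $\lambda_{\min}(V_{Nc})$ is eventually bounded below, uniformly over the probabilities. Moreover,

$$
\frac{\|x_i\|}{N\pi_i}\le\frac{\sqrt2+\alpha}\alpha\cdot\frac1N\sum_j\|x_j\|.
$$

So $\kappa$ is bounded, and Theorem 1(b) applies. For a consistent pilot, the same uniform law gives

$$
V_{Nc}\to V_\alpha=\mathbb E(\|g\|+\alpha\|x\|)\ \mathbb E\frac{gg^T}{\|g\|+\alpha\|x\|},
$$

and the trace bound follows. ∎

*Proof* (**Corollary 2**) Write $a=a_n$, so that $a^{\nu-1}=\sqrt n$, and fix $v$. The variables $Y_i=a^\nu\{\ell_i(0)-\ell_i(v/a)\}$ have mean $a^\nu\mathbb EJ(x/a,v)$. Since $J(x,v)=O\{\min(\|x\|,\|x\|^2)\}$, dominated convergence shows that this mean tends to $\Lambda(v)$.

Also $|Y_i|\le\sqrt2\,a^{\nu-1}\|v\|\,\|x_i\|$. Truncating at $\|x_i\|=N^{1/\nu}$, and using the variance below this level and the mean above it, gives

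$$
\mathbb E\Big|\frac1N\sum_iY_i-\mathbb EY_1\Big|=O\{(aN^{-1/\nu})^{\nu-1}\}\to0.
$$

Thus $a^\nu\{\ell_f(0)-\ell_f(v/a)\}\to\Lambda(v)$ in probability, and by convexity the convergence is locally uniform. The limit is strictly convex, homogeneous of degree $\nu>1$, and minimized at zero.

On the same scale, the tilt in (6) equals $Z^TV_{Nc}^{1/2}v$. Hence $a\hat\beta_{\rm full}\to0$, and $a\hat\beta_{\rm tilt}$ converges in probability to the stated maximizer. Corollary 1 and Remark 1, applied along almost surely convergent subsequences, transfer this limit to $\hat\beta_{\rm sub}$. ∎
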